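# Policy Gradient for Robust Average-Reward MDPs with Arbitrary Ambiguity Sets: Global Optimality and Tight Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for robust average-reward MDPs alternate between finding a worst-case transition kernel and updating the policy. Without rectangularity they can stop at suboptimal policies. We show that what can be achieved in that setting depends on how diffuse the transitions are. Suppose that every transition distribution is at most $K$ times a fixed distribution and that all chains mix in $\tau$ steps. We give a restarted policy gradient method that finds an $\epsilon$-optimal stationary policy for every compact ambiguity set, with a number of worst-case evaluations that does not depend on the number of states. With two actions this number is $\exp(O(K\tau\epsilon^{-2}\ln 2K))$. We prove that every algorithm needs $\exp(\Omega(K\tau\epsilon^{-2}))$ evaluations when $K\ge\sqrt\tau$, even for convex sets. When the transition distributions are mixtures of given diffuse distributions, we also carry out the evaluations by linear programming. For fixed $K$ and $\tau$, this yields a polynomial-time approximation scheme under arbitrary linear coupling of the mixture weights.

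## 1. Introduction

A robust Markov decision process (MDP) asks for a policy that performs well under every transition kernel in an ambiguity set. Dynamic programming applies when the set is *rectangular*, meaning that nature chooses the transitions of different states independently (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). Shared parameters, joint confidence regions and lists of scenarios all violate this condition.

Wang et al. (2025) study robust average-reward MDPs (RAMDPs) with general convex ambiguity sets. They separate an inner problem, finding a worst-case kernel for a given policy, from the outer search over stationary policies. Their main theorem states that polynomially many inner solutions suffice for projected policy gradient to reach a global optimum. Its proof, however, treats only the case of a unique worst-case kernel. Kitamura et al. (2026) have since refuted the analogous discounted statement for finite ambiguity sets. The underlying question therefore remains: *how many worst-case evaluations does it take to find a globally optimal policy when the ambiguity set is arbitrary?*

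We answer it in terms of the mixing time $\tau$ and a density bound $K$, the smallest number such that all transition distributions lie below $K$ times one common distribution. The bound $K$ never exceeds the number of states, and it stays constant under finer discretization of a system whose noise has a bounded density.

Our first contribution is *Row-Weighted Robust Policy Gradient* (RWPG). It gives each state its own step size, read off a randomly chosen row of the current worst-case kernel. With restarts, it reaches global optimality for every compact ambiguity set, and its number of oracle calls is independent of the number of states (Theorem 3.3).

Our second contribution removes the oracle. If the rows are mixtures of given diffuse distributions, the inner problem reduces to polynomially many linear programs, however the mixture weights are coupled. The whole min-max problem then has a polynomial-time approximation scheme (Corollary 4.3).

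Our third contribution is an unconditional lower bound (Theorem 5.1). With two actions and $K\ge\sqrt\tau$, it shows that the logarithm of the optimal number of calls is $K\tau/\epsilon^2$, up to a factor $O(\ln K)$. It also shows that no algorithm can meet the polynomial bound of Wang et al. (2025), even under all of their assumptions.

**Notation.** $\Delta^S$ is the probability simplex, $\mathbf 1$ is the all-ones vector, and $\operatorname{sp}(f)=\max f-\min f$. Inequalities between vectors or matrices are entrywise.

### 1.1. Related Work

**Non-rectangular robust MDPs.** Worst-case evaluation is NP-hard (Wiesemann et al., 2013), and deciding whether a stationary policy meets a threshold is $\exists\forall\mathbb R$-complete (Suilen & Pérez, 2026). Known tractable models restrict the form of the coupling (Mannor et al., 2016; Goyal & Grand-Clément, 2023; Kumar et al., 2025). Only rectangular sets are compatible with dynamic programming for all costs (Grand-Clément et al., 2024). We leave the coupling free and use noise in the dynamics instead. Like Wang et al. (2025), we optimize over stationary policies. Policies with unbounded memory can do better by learning the kernel (Wang & Si, 2026).

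**Robust policy gradient.** Double-loop methods for general sets were proposed by Wang et al. (2023), Li et al. (2023) and Wang et al. (2025). The last two evaluate policies by Langevin dynamics, with bounds exponential in the dimension. Kitamura et al. (2026) prove that the outer problem is NP-hard for finite sets. They recover global convergence when the worst-case kernel is unique or a robust action-value function exists. We need neither condition.

**Techniques.** Bounded transition densities were used by Rust (1997) and Munos (2003). Guessing a short sample from an unknown optimum is the method of Arora et al. (1999) for dense problems, and is related to the experts of Ben-David et al. (2009). Our update combines exponential utility (Howard & Matheson, 1972), a multiplicative gradient step (Baum & Eagon, 1967; Dayan & Hinton, 1997) and conservative mixing (Kakade & Langford, 2002). The relative entropy potential is standard (Even-Dar et al., 2009; Agarwal et al., 2021). Section 4 uses the covering argument of Zhang (2002) and the net-plus-linear-program approach of Alon et al. (2013).

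## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Processes

There are $S$ states and $A$ actions, with costs $c_{sas'}\in[0,1]$. We take $A\ge2$ except in Proposition 4.1. A kernel $p$ consists of *rows* $p_{sa}\in\Delta^S$. A stationary policy $\pi\in\Pi=(\Delta^A)^S$ induces the transition matrix and expected costs

$$P^{\pi,p}_{ss'}=\sum_a\pi_{sa}p_{sas'},\qquad c^{\pi,p}_s=\sum_{a,s'}\pi_{sa}p_{sas'}c_{sas'}.$$

The ambiguity set $\mathcal P$ is a nonempty compact set of kernels.

**Assumption 2.1.** For every $\pi\in\Pi$ and $p\in\mathcal P$, the matrix $P^{\pi,p}$ has a stationary distribution $d^{\pi,p}$, and every row of $(P^{\pi,p})^\tau$ is within $\ell_1$-distance $1/4$ of it.

Thus the integer $\tau$ bounds the uniform mixing time of Wang et al. (2025). The average cost is $J(\pi,p)=\langle d^{\pi,p},c^{\pi,p}\rangle$. We also use their mismatch coefficient $M\in[1,\infty]$, the smallest number such that $d^{\pi,p}\le M d^{\pi',p'}$ for all policies and all kernels in $\mathcal P$.

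### 2.2. Differential Value Functions

The differential value function $v^{\pi,p}$ solves

$$v=c^{\pi,p}-J(\pi,p)\mathbf 1+P^{\pi,p}v. \tag{1}$$

Its span is at most $4\tau/3$ (Lemma B.1). We fix the additive constant so that $\|v^{\pi,p}\|_\infty\le\tau$.

### 2.3. Robust Average-Reward Markov Decision Processes

The goal is to minimize $\Psi(\pi)=\max_{p\in\mathcal P}J(\pi,p)$ over $\Pi$. A policy is $\epsilon$-optimal if $\Psi(\pi)\le\min\Psi+\epsilon$. Throughout, $\epsilon\in(0,1]$.

**Definition 2.2.** A *$\delta$-oracle* is a map $O:\Pi\to\mathcal P$ with $J(\pi,O(\pi))\ge\Psi(\pi)-\delta$ for all $\pi$. It is *exact* if $\delta=0$.

**Definition 2.3.** The set $\mathcal P$ has *density bound* $K$ with respect to $\nu\in\Delta^S$ if $p_{sa}\le K\nu$ for all $p\in\mathcal P$ and all $s,a$.

The smallest such bound is $\sum_{s'}\max_{p,s,a}p_{sas'}\in[1,S]$. Algorithms are given $K$, $\nu$ and $\tau$.

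For example, consider an inventory with levels $-m,\dots,m$, whose next level is the current level plus the order minus the demand, clipped to this range. If no demand value has probability above $C/m$, then $K=2C+2$ is a density bound for every $m$.

A small $K$ does not allow states to be aggregated, because different kernels need not share any structure. Let the states be pairs $(j,e)\in[m]\times\{\pm1\}$ and the actions be $\pm1$. From $(j,e)$ under action $a$, draw $j'$ uniformly and draw $e'$ with mean $aw_j/2$, where nature picks $w\in[-1,1]^m$. The cost is $(1+e')/2$. Here $K=3/2$, yet exponentially many policies are pairwise separated by a constant under some kernel.

## 3. Robust Policy Gradient for RAMDPs

Section 3.1 describes the method, and Section 3.2 states its guarantees. All proofs are in the appendix.

### 3.1. Row-Weighted Robust Policy Gradient (RWPG)

Fix a policy $\pi>0$ and a kernel $p\in\mathcal P$. Set

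$$\beta=\frac{\epsilon}{4\tau},\qquad \lambda=J(\pi,p)-\frac\epsilon4,\qquad \omega_{sas'}=1+\beta(\lambda-c_{sas'}),$$

and let $R_{ss'}=\sum_a\pi_{sa}p_{sas'}\omega_{sas'}$. Define

$$u=(I-R)^{-1}\mathbf 1,\qquad q_{sa}=\sum_{s'}p_{sas'}\omega_{sas'}u_{s'},\qquad \pi^+_{sa}=\frac{\pi_{sa}q_{sa}}{\sum_b\pi_{sb}q_{sb}}. \tag{2}$$

With $\lambda$ held fixed, $q_{sa}$ equals $\partial(\mathbf 1^\top u)/\partial\pi_{sa}$ up to a positive factor depending only on $s$. So $\pi^+$ is a multiplicative gradient step. Like an ordinary policy gradient, it is computed by solving linear systems.

The step is applied with a different size in each state. For a vector $w$ with $0\le w\le K\nu$, let

$$\pi^w_s=(1-\alpha_s)\pi_s+\alpha_s\pi^+_s,\qquad \alpha_s=\frac{w_s}{K\nu_s}, \tag{3}$$

with $\alpha_s=0$ when $\nu_s=0$.

The right weights would be $w=d^{\pi^\star,p}$, the stationary distribution of an optimal policy $\pi^\star$ under the *current* kernel. This vector is unknown and changes from one iteration to the next. However, it is an average of rows:

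$$d^{\pi^\star,p}=\sum_{s,a}d^{\pi^\star,p}_s\,\pi^\star_{sa}\,p_{sa}. \tag{4}$$

Some single row therefore does as well as the average, and RWPG guesses one.

> **Algorithm 1: RWPG**
>
> Set $T=\lceil16K\tau\epsilon^{-2}\ln A\rceil$ and $\Gamma=2A\min\{K,M\}$. If no bound on $M$ is known, set $\Gamma=2AK$.
>
> Perform $\lceil3\Gamma^T\rceil$ independent runs. Each starts from the uniform policy $\pi_0$ and, for $t=0,\dots,T-1$, does the following:
> 1. Query $p_t=O(\pi_t)$ and compute $\pi_t^+$ by (2).
> 2. Draw a state $s$ from $(\nu+d^{\pi_t,p_t})/2$ and an action $a$ uniformly.
> 3. Set $\pi_{t+1}=\pi_t^w$ by (3), where $w$ is the row $(p_t)_{sa}$.
>
> Output the queried policy with the smallest value $J(\pi,O(\pi))$.

### 3.2. Global Convergence Analysis

Fix any comparator $\pi^\star\in\Pi$, and write

$$G_s=\sum_a\pi^\star_{sa}\ln\frac{\pi^+_{sa}}{\pi_{sa}},\qquad \Phi(\pi)=\sum_s\nu_s\,\mathrm{KL}(\pi^\star_s\|\pi_s).$$

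The first lemma takes the place of gradient dominance. It says that $\pi^+$ moves toward every policy that beats $\pi$ by $\epsilon$ under $p$.

**Lemma 3.1.** *The step (2) is well defined, and $|\ln(\pi^+_{sa}/\pi_{sa})|\le\epsilon$ for all $s,a$. If $J(\pi,p)\ge J(\pi^\star,p)+\epsilon$, then*
$$\langle d^{\pi^\star,p},G\rangle\ge\frac{\epsilon^2}{8\tau}.$$

**Lemma 3.2.** *For any $K>0$, $\nu\in\Delta^S$ and $0\le w\le K\nu$, we have $\Phi(\pi)-\Phi(\pi^w)\ge\langle w,G\rangle/K$.*

The potential $\Phi$ does not depend on the kernel. Progress against different worst-case kernels therefore adds up, which is why rectangularity is not needed. Call a policy $\pi$ *good* if
$$J(\pi,O(\pi))<J(\pi^\star,O(\pi))+\epsilon.$$

**Theorem 3.3.** *Let $\mathcal P$ satisfy Assumption 2.1 and have density bound $K$. For every map $O:\Pi\to\mathcal P$ and every $\pi^\star$, Algorithm 1 queries a good policy with probability at least $2/3$. If $O$ is a $\delta$-oracle, the output is $(\epsilon+\delta)$-optimal with probability at least $2/3$. The number of oracle calls is*
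$$\exp\Big(O\Big(\frac{K\tau}{\epsilon^2}\,\ln A\,\ln\big(2A\min\{K,M\}\big)\Big)\Big).$$

Trying every choice of weights gives deterministic algorithms. Part (b) below needs no density bound. It adds one parameter to those of Wang et al. (2025), and it covers kernels of rank $r$ whose factors are arbitrarily uncertain.

**Theorem 3.4.** *Under Assumption 2.1, a deterministic algorithm finds an $(\epsilon+\delta)$-optimal policy within the following number of calls to a $\delta$-oracle.*

*(a) $(SA)^{T+1}$, with $T$ as in Algorithm 1, if $\mathcal P$ has density bound $K$.*

*(b) $(129\tau/\epsilon)^{r(T'+1)}$, with $T'=\lceil16M\tau\epsilon^{-2}\ln A\rceil$, if $M<\infty$ and for each $p\in\mathcal P$ all the vectors $d^{\pi,p}$ lie within $\ell_1$-distance $\epsilon/(64\tau)$ of an $r$-dimensional subspace. The subspace may depend on $p$.*

These bounds are quasi-polynomial in $A$. A variant that guesses one bit per iteration is polynomial in $A$, at the price of a larger exponent.

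**Theorem 3.5.** *Under the assumptions of Theorem 3.3, a randomized algorithm finds an $(\epsilon+\delta)$-optimal policy with probability at least $2/3$, using $A^{O(K^4\tau^2/\epsilon^2)}$ calls to a $\delta$-oracle.*

*Remark 3.6.* The results cover discounted problems with costs $c_{sa}$, discount factor $\gamma$ and initial distribution $\rho$. Replace each row by $\gamma p_{sa}+(1-\gamma)\rho$. Then $J$ is the normalized discounted cost, the smallest density bound does not increase, and $\tau=\lceil3/(1-\gamma)\rceil$ is valid.

## 4. Worst-Case Transition Evaluation

If $\mathcal P$ is an explicit finite list, enumeration gives an exact oracle. Algorithm 1 then solves a problem that is NP-hard in general, using $f(K,\tau,A,\epsilon)$ times a polynomial number of arithmetic operations for some function $f$. We now turn to convex sets.

### 4.1. General Properties

A density bound alone does not make the inner problem easy.

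**Proposition 4.1.** *Implementing a $10^{-3}$-oracle is NP-hard, even with one action, $K=2$, $\tau=2$ and $\mathcal P$ an affine image of a cube.*

### 4.2. Coupled Mixtures of Diffuse Rows

Suppose we are given distributions $b^1,\dots,b^n\le K\nu$, and that

$$\mathcal P=\Big\{p:\ p_{sa}=\sum_i\theta_{sai}b^i\ \text{ for all } s,a,\ \ \theta\in\Theta\Big\}, \tag{5}$$

where $\Theta\subseteq(\Delta^n)^{S\times A}$ is any polytope. The number $n$ is part of the input and may exceed $SA$. Examples are convex hulls of scenarios, linear mixture models of any dimension, and statewise mixtures tied together by budget, moment or smoothness constraints.

For $h\in\mathbb R^S$, consider the linear program

$$\max_{\theta\in\Theta}\ \min_i\ \big\langle b^i,\ c^{\pi,p}+P^{\pi,p}h-h\big\rangle, \tag{6}$$

where $p$ is the kernel of $\theta$. Its objective is a lower bound on $J(\pi,p)$. The bound is nearly tight once the $n$ numbers $\langle b^i,h\rangle$ are close to those of the worst-case value function, and a short list of vectors $h$ always contains such a choice.

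**Theorem 4.2.** *Under Assumption 2.1, a $\delta$-oracle for (5) can be implemented by solving at most $(2n+1)^{\lceil4K\tau^2/\delta^2\rceil}$ programs of the form (6).*

**Corollary 4.3.** *Let an RAMDP of the form (5) satisfy Assumption 2.1 and have rational data of encoding length $N$, with $\Theta$ given by linear inequalities. A randomized algorithm computes an $\epsilon$-optimal stationary policy with probability at least $2/3$, in expected time $N^{O(K^4\tau^2/\epsilon^2)}$.*

The exponent does not involve the numbers of states and actions, or the dimension, radius or number of constraints of the ambiguity set.

## 5. A Matching Lower Bound

We now show that the exponent in Theorem 3.3 is essentially the right one. An algorithm knows the states, the costs, $K$, $\nu$ and $\tau$. It learns about $\mathcal P$ through the oracle and has unlimited computing power.

**Theorem 5.1.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For all $K\ge6$, $\tau\ge12$ and $\epsilon\le\epsilon_0$, there is a family of two-action RAMDPs, each with an exact oracle, such that:*

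1. *Each ambiguity set is a convex polytope with density bound $K$. All its chains are irreducible and aperiodic and satisfy Assumption 2.1. If $\tau=12$, then $M\le24$.*
2. *Every randomized algorithm that outputs an $\epsilon$-optimal policy with probability at least $2/3$ on every member makes, in the worst case, at least*
$$\exp\big(c_0\,K\min\{\tau,K^2\}/\epsilon^2\big)$$
*oracle calls. It also makes at least $\exp(c_0S)$ calls.*

The bound persists if the algorithm may ask for a maximizer over $\mathcal P$ of any continuous function, for instance a projection.

At a high level, nature has two tests. A quadratic test, built from Hadamard matrices, penalizes policies that stay close to uniform. A linear test penalizes all other policies, except those correlated with a hidden sign vector. A random walk magnifies both penalties by a factor of order $\sqrt\tau$.

**Corollary 5.2.** *Let $\mathcal N$ be the least number of exact oracle calls that suffices to find an $\epsilon$-optimal policy with probability $2/3$ in every two-action RAMDP with density bound $K$ and mixing time at most $\tau$. For $\tau\ge12$, $K\ge\max\{6,\sqrt\tau\}$ and $\epsilon\le\epsilon_0$,*
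$$\Omega\Big(\frac{K\tau}{\epsilon^2}\Big)\le\ln\mathcal N\le O\Big(\frac{K\tau}{\epsilon^2}\ln K\Big).$$
*On instances with $\tau=12$ and $M\le24$, we have $\ln\mathcal N=\Theta(K/\epsilon^2)$. Both statements hold for convex sets and for arbitrary compact sets.*

This follows directly from Theorems 3.3 and 5.1.

Now take $\tau=12$ and $\epsilon=\epsilon_0$, and let $K$ grow. Theorem 3.5 of Wang et al. (2025) would give a number of calls polynomial in $S$, since their remaining constant $C$ is $O(\tau)$. Theorem 5.1 requires $\exp(c_0S)$ calls. Their theorem therefore fails for general convex sets, and no change of algorithm can repair it.

## 6. Conclusion

Diffuse dynamics can take the place of rectangularity. They make global robust policy optimization possible for every ambiguity set, at an oracle cost whose logarithm is about $K\tau/\epsilon^2$. They also give a polynomial-time approximation scheme for arbitrarily coupled mixture models. These are complexity results, and the algorithms are not practical at small $\epsilon$. The factor $\ln K$, the regime $K<\sqrt\tau$ and the optimal dependence on $A$ remain open.

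## A. Table of Constants

| Symbol | Value | Role |
|---|---|---|
| $\tau$ | Assumption 2.1 | Bound on the mixing time |
| $K,\nu$ | Definition 2.3 | Density bound and reference distribution |
| $M$ | Section 2.1 | Mismatch coefficient |
| $\beta$ | $\epsilon/(4\tau)$ | Scale of the gradient step |
| $T$ | $\lceil16K\tau\epsilon^{-2}\ln A\rceil$ | Length of a run |
| $\Gamma$ | $2A\min\{K,M\}$ | Cost of guessing one row |

## B. Auxiliary Lemmas

**Lemma B.1.** *Let $P=P^{\pi,p}$. Then $\operatorname{sp}(P^\tau f)\le\operatorname{sp}(f)/4$ for every $f$, and $\operatorname{sp}(v^{\pi,p})\le4\tau/3$.*

*Proof.* Any two rows of $P^\tau$ are at total variation distance at most $1/4$, which gives the first claim. Iterating (1) gives $v=\sum_{t<\tau}P^tc^{\pi,p}-\tau J\mathbf 1+P^\tau v$. Hence $\operatorname{sp}(v)\le\tau+\operatorname{sp}(v)/4$. ∎

**Lemma B.2.** *Consider a run of $T$ steps that starts from the uniform policy and is determined by one finitely valued random draw per step. Suppose there is an alternative law for the draws such that, conditionally on the past:*

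1. *each outcome has at most $\Gamma$ times its true probability;*
2. *whenever $\pi_t$ is not good, $\Phi(\pi_t)-\Phi(\pi_{t+1})$ has mean at least $2\ln A/T$.*

*Then, under the true law, one of $\pi_0,\dots,\pi_{T-1}$ is good with probability at least $\Gamma^{-T}/2$.*

*Proof.* Let $\bar t$ be the first good index, or $T$ if there is none below $T$. We have $\Phi(\pi_0)\le\ln A$ and $\Phi\ge0$. Under the alternative law, summing condition 2 over $t<\bar t$ gives $\mathbb E[\bar t\,]\cdot2\ln A/T\le\ln A$. So $\bar t<T$ with probability at least $1/2$. By condition 1, each sequence of draws has true probability at least $\Gamma^{-T}$ times its alternative probability. ∎

**Lemma B.3.** *Let $b^1,\dots,b^n\le K\nu$ be distributions, and let $\xi>0$. Let $\mathcal H$ consist of all sums of at most $\lceil K\tau^2/\xi^2\rceil$ vectors of the form $\pm(\xi/K)\,b^i/\nu$, with $0/0=0$. For every $v$ with $\|v\|_\infty\le\tau$, some $h\in\mathcal H$ satisfies $|\langle b^i,v-h\rangle|\le\xi$ for all $i$.*

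*Proof.* Start from $h=0$. While some $i$ violates the bound, add $\pm(\xi/K)b^i/\nu$ to $h$, using the sign of $\langle b^i,v-h\rangle$. Since $\sum_s(b^i_s)^2/\nu_s\le K$, each addition lowers $\sum_s\nu_s(v_s-h_s)^2$ by more than $2\xi^2/K-\xi^2/K=\xi^2/K$. This sum starts at no more than $\tau^2$. ∎

## C. Omitted Proofs in Section 3

*Proof of Lemma 3.1.* Write $P$, $J$ and $v$ for the quantities belonging to $(\pi,p)$. Note that $\beta\le1/4$ and $\lambda\in[-1/4,1]$, so $\omega>0$.

**The step is well defined.** Run the chain of $(\pi,p)$ from $s_0=s$, let $c_t$ be the realized costs, and put

$$X=\sum_{t<\tau}(c_t-J)+v_{s_\tau}-v_s.$$

By (1), $\mathbb EX=0$. By Lemma B.1, $X$ takes values in an interval of length $7\tau/3$. Hoeffding's lemma gives $\mathbb E\exp(-\beta X)\le\exp(49\beta^2\tau^2/72)$.

Let $f=\exp(-\beta v)$. Using $\omega\le\exp(\beta(\lambda-c))$ and $\lambda-J=-\beta\tau$, we obtain

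$$(R^\tau f)_s\le f_s\exp(-\beta^2\tau^2)\,\mathbb E\exp(-\beta X)\le f_s\exp(-23\beta^2\tau^2/72).$$

Since $f>0$, the nonnegative matrix $R$ has spectral radius below one. Thus $u=\sum_{t\ge0}R^t\mathbf 1\ge\mathbf 1$, and $q>0$.

**The step is small.** Let $x=1+\beta\lambda\in[15/16,1+\beta]$ and $\varrho=1-4\epsilon/15$. Every $\omega_{sas'}$ lies in $[(1-16\beta/15)x,\ x]$. By Bernoulli's inequality, $\varrho x^tP^t\le R^t\le x^tP^t$ for $t\le\tau$. Since $u=\sum_{t<\tau}R^t\mathbf 1+R^\tau u$, it follows that

$$\varrho\bar u\le u\le\bar u,\qquad\text{where }\ \bar u=\sum_{t<\tau}x^t\mathbf 1+x^\tau P^\tau u.$$

We have $x^\tau\le\exp(1/4)\le4/3$, so Lemma B.1 gives $\operatorname{sp}(\bar u)\le\operatorname{sp}(u)/3$. Hence

$$\max u\le\frac{\min u}{\varrho}+\frac{\operatorname{sp}(u)}3.$$

As $1/\varrho\le1+4\epsilon/11$, this yields $\operatorname{sp}(u)\le(6\epsilon/11)\min u$. Any two entries of $q$ therefore have ratio at most $(1+6\epsilon/11)(1+4\epsilon/11)\le\exp(\epsilon)$. This proves $|\ln(\pi^+_{sa}/\pi_{sa})|\le\epsilon$.

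**The step makes progress.** The denominator in (2) is $(Ru)_s=u_s-1<u_s$. By Jensen's inequality,

$$\ln\frac{\pi^+_{sa}}{\pi_{sa}}\ge\sum_{s'}p_{sas'}\big(\ln\omega_{sas'}+\ln u_{s'}\big)-\ln u_s.$$

Average this with the weights $d^{\pi^\star,p}_s\pi^\star_{sa}$. By (4), the terms in $\ln u$ cancel.

If $J\ge J(\pi^\star,p)+\epsilon$, then $\lambda\in[0,1]$, so $|\beta(\lambda-c_{sas'})|\le\beta\le1/4$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get

$$\langle d^{\pi^\star,p},G\rangle\ge\beta\big(\lambda-J(\pi^\star,p)\big)-\beta^2\ge\beta\Big(\frac{3\epsilon}4-\frac\epsilon4\Big)=\frac{\epsilon^2}{8\tau}.\qquad∎$$

*Proof of Lemma 3.2.* Since $\alpha_s\in[0,1]$, concavity gives $\ln(\pi^w_{sa}/\pi_{sa})\ge\alpha_s\ln(\pi^+_{sa}/\pi_{sa})$. Multiply by $\nu_s\pi^\star_{sa}$ and sum. ∎

*Proof of Theorem 3.3.* We apply Lemma B.2. Under the alternative law, step $t$ draws $(s,a)$ with probability $d^\star_s\pi^\star_{sa}$, where $d^\star=d^{\pi^\star,p_t}$.

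By (4), $d^\star\le K\nu$. Also $d^\star\le Md^{\pi_t,p_t}$ when $M<\infty$. Therefore

$$d^\star_s\pi^\star_{sa}\le\min\{K,M\}\,(\nu_s+d^{\pi_t,p_t}_s)=\Gamma\cdot\frac{\nu_s+d_s^{\pi_t,p_t}}{2A},$$

which is condition 1.

By (4), the drawn row has mean $d^\star$. If $\pi_t$ is not good, Lemmas 3.1 and 3.2 show that $\Phi$ falls in expectation by at least $\epsilon^2/(8K\tau)\ge2\ln A/T$. This is condition 2.

Each run thus queries a good policy with probability at least $\Gamma^{-T}/2$. All runs fail with probability at most $\exp(-3/2)<1/3$.

Finally, let $\pi^\star$ minimize $\Psi$, let $\pi$ be a good queried policy, and let $\hat\pi$ be the output. For a $\delta$-oracle,

$$\Psi(\hat\pi)-\delta\le J(\hat\pi,O(\hat\pi))\le J(\pi,O(\pi))<\Psi(\pi^\star)+\epsilon. \tag{7}$$

The number of calls is $T\lceil3\Gamma^T\rceil$. ∎

*Proof of Theorem 3.4.* Grow a tree whose root is the uniform policy. At a node $\pi$, query $p=O(\pi)$ and create a child $\pi^w$ for each $w$ in a list depending on $p$. Output the node with the smallest $J(\pi,O(\pi))$. By (7), it suffices to show that some node is good.

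(a) Let the list consist of the $SA$ rows of $p$. If $\pi$ is not good, then (4) and Lemmas 3.1 and 3.2 give a child at which $\Phi$ is lower by at least $\epsilon^2/(8K\tau)$. This cannot happen $T+1$ times in succession, so some node of depth at most $T$ is good.

(b) Use (3) with $K=M$ and with $\nu$ equal to the stationary distribution at the root. Let $\xi=\epsilon/(16\tau)$. Let the list be a maximal subset of $\{d^{\pi',p}:\pi'\in\Pi\}$ whose pairwise $\ell_1$-distances exceed $\xi$. All its members are at most $M\nu$.

The nearest points of these members in the $r$-dimensional subspace have norm at most $2$ and are more than $\xi/2$ apart. By comparing volumes, the list has at most $(1+8/\xi)^r\le(129\tau/\epsilon)^r$ members.

Some member $w$ is within $\xi$ of $d^{\pi^\star,p}$, and $\|G\|_\infty\le\epsilon$ by Lemma 3.1. If $\pi$ is not good, then

$$\langle w,G\rangle\ge\frac{\epsilon^2}{8\tau}-\epsilon\xi=\frac{\epsilon^2}{16\tau}.$$

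So $\Phi$ falls by at least $\epsilon^2/(16M\tau)$ at that child, and some node of depth at most $T'$ is good. ∎

*Proof of Theorem 3.5.* Let $B=2K^2\tau$, $\eta=\epsilon/(4B)$ and $T=\lceil\eta^{-2}\ln A\rceil$. A run starts from the uniform policy and makes $T$ steps.

At the current policy $\pi$, query $p=O(\pi)$. Draw a state $y$ from $\nu$ and a uniform sign $\zeta$. Set

$$\ell_{sa}=\frac{d^{\pi,p}_s}{B\nu_s}\Big(\sum_{s'}p_{sas'}c_{sas'}+\zeta\tau\frac{p_{say}}{\nu_y}\Big),$$

with $\ell_{sa}=0$ when $\nu_s=0$. Then $|\ell_{sa}|\le K(1+\tau K)/B\le1$. Round $\ell$ toward zero to multiples of $\eta/2$, obtaining $\tilde\ell$. The next policy is proportional in each state to $\pi_{sa}(1-\eta\tilde\ell_{sa})$.

Using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$ and $-\ln(1-x)\ge x$, we see that $\Phi$ falls by at least

$$\eta\sum_s\nu_s\langle\pi_s-\pi^\star_s,\tilde\ell_s\rangle-\eta^2\ \ge\ \eta\sum_s\nu_s\langle\pi_s-\pi^\star_s,\ell_s\rangle-2\eta^2.$$

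Under the alternative law, keep $y\sim\nu$ and give $\zeta$ the conditional mean $v^\star_y/\tau$, where $v^\star=v^{\pi^\star,p}$. This at most doubles the probability of any outcome. The last sum then has mean

$$\frac1B\sum_{s,a,s'}d^{\pi,p}_s(\pi_{sa}-\pi^\star_{sa})\,p_{sas'}(c_{sas'}+v^\star_{s'})=\frac{J(\pi,p)-J(\pi^\star,p)}B,$$

by stationarity of $d^{\pi,p}$ and by (1) for $\pi^\star$. If $\pi$ is not good, this mean is at least $4\eta$. So $\Phi$ falls in expectation by at least $2\eta^2\ge2\ln A/T$.

Lemma B.2 applies with $\Gamma=2$. Perform $3\cdot2^T$ runs and conclude as in (7). ∎

## D. Omitted Proofs in Section 4

*Proof of Proposition 4.1.* Take a graph $(V,E)$ with oriented edges. For $x\in[-1,1]^V$ and $e=(i,j)\in E$, let $w_e=(x_i-x_j)/2$. The states are $(e,\sigma,\phi)\in E\times\{\pm1\}^2$. The probability of moving from $(e,\sigma,\phi)$ to $(e',\sigma',\phi')$ is

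$$\frac1{4|E|}\Big(1+\frac{\sigma'w_{e'}+\phi'\sigma w_e}3\Big),$$

and this move costs $(1+\phi')/2$. The kernel is affine in $x$ and has density bound $5/3$.

The law of $(e',\sigma')$ does not depend on the previous state, so the chain is stationary after two steps. A direct computation gives $J=\frac12+\frac1{18|E|}\sum_ew_e^2$. This is convex in $x$, so its maximum is $\frac12+\mathrm{maxcut}/(18|E|)$.

Since $\mathrm{maxcut}\ge|E|/2$, a $10^{-3}$-oracle would approximate the maximum cut within a factor $0.964$. Approximating it within any constant factor above $16/17$ is NP-hard (Håstad, 2001). ∎

*Proof of Theorem 4.2.* Take $\mathcal H$ from Lemma B.3 with $\xi=\delta/2$. Solve (6) for every $h\in\mathcal H$, and return the kernel that achieves the largest objective value.

For any $p\in\mathcal P$, the distribution $d^{\pi,p}$ is a convex combination of the $b^i$. The objective of (6) is therefore at most

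$$\langle d^{\pi,p},\ c^{\pi,p}+P^{\pi,p}h-h\rangle=J(\pi,p).$$

Conversely, let $p$ be a worst-case kernel, and let $h\in\mathcal H$ approximate $v=v^{\pi,p}$ as in Lemma B.3. Each row of $P^{\pi,p}$ is a convex combination of the $b^i$, so $P^{\pi,p}h\ge P^{\pi,p}v-\xi\mathbf 1$. By (1), for every $i$,

$$\langle b^i,\ c^{\pi,p}+P^{\pi,p}h-h\rangle\ge J(\pi,p)-\xi+\langle b^i,v-h\rangle\ge\Psi(\pi)-\delta.$$

The returned kernel thus has $J\ge\Psi(\pi)-\delta$. ∎

*Proof of Corollary 4.3.* We may assume that $K$ and $1/\epsilon$ are integers, and take $\nu$ proportional to $\max_ib^i$. Apply Theorems 3.5 and 4.2, each with accuracy $\epsilon/2$.

Because of the rounding, each queried probability is a ratio of integers with $O(T\ln(1/\eta)+\ln A)$ bits, where $T$ and $\eta$ are as in the proof of Theorem 3.5. All linear programs and linear systems therefore have size polynomial in $N$ and $T$. Sampling from $\nu$ takes expected polynomial time. Multiplying the number of calls by the number of programs per call gives the bound. ∎

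## E. Omitted Proofs in Section 5

We prove Theorem 5.1 with $\epsilon_0=10^{-7}$. Symbols introduced here are local to this appendix.

### E.1. The Instances

Let

$$L=\min\{\lfloor\sqrt{\tau/3}\rfloor,\lfloor K/3\rfloor\}\ge2,\qquad r=\lfloor K/(3L)\rfloor,\qquad\kappa=L^{-2}.$$

Choose a power of four $b$ such that $\eta=b^{-1/2}$ satisfies $5000\epsilon<L\eta\le10^4\epsilon$. In particular, $L\eta\le10^{-3}$. Put $k=rb$. Let $H$ be the $k\times k$ block-diagonal matrix made of $r$ symmetric Hadamard matrices of order $b$, so that $H^2=bI$.

Each *level* $\ell\in\{1,\dots,L\}$ has states $X(\ell,i)$, $Y(\ell,j,e)$ and $U(\ell,e)$, where $i,j\in\{1,\dots,k\}$ and $e=\pm1$. The actions are $a=\pm1$. A kernel is specified by parameters $\sigma_\ell\in[-\frac12,\frac12]$ and $w_{\ell je}\in[-1,1]$.

At every step, with probability $\kappa$ the chain restarts at a uniformly random $X$-state. Otherwise it moves as follows.

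- From $X(\ell,i)$, it goes to $Y(\ell,j,e)$ with probability $(1+e\sigma_\ell aH_{ij})/(4b)$ for each $j$ with $H_{ij}\ne0$. It goes to $U(\ell,e)$ with probability $(1+e\sigma_\ell\eta/3)/4$.
- From $Y(\ell,j,e)$, it draws a sign $\zeta$ with mean $a(\eta w_{\ell je}-\sigma_\ell)$. From $U(\ell,e)$, it draws $\zeta$ with mean $e\sigma_\ell$. It then goes to a uniformly random $X$-state of level $\ell+\zeta$, or of level $\ell$ if $\ell+\zeta$ is out of range.

Let $\vartheta=\arccos(-1)/L$ and $\phi_\ell=-\cos((\ell-\frac12)\vartheta)$. The cost is $(1+\phi_\ell)/2$ at $X$-states of level $\ell$ and zero elsewhere.

The kernel is affine in $(\sigma,w)$. Let $\mathcal P_0$ be the set of all these kernels. For $z=(z_{\ell j})\in\{\pm1\}^{L\times k}$, let $\mathcal P_z\subseteq\mathcal P_0$ be the polytope cut out by

$$\frac1L\sum_\ell|t_\ell|\le\frac1{250},\qquad t_\ell=\frac1{2k}\sum_{j,e}e\,z_{\ell j}w_{\ell je}. \tag{8}$$

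The family consists of the sets $\mathcal P_z$ for which every $z_\ell$ belongs to

$$\mathcal Z=\{z'\in\{\pm1\}^k:\ \|Hz'\|_1\ge k\sqrt b/3\}.$$

No transition into a given $X$-, $Y$- or $U$-state has probability above $1/k$, $1/(2b)$ or $1/2$, respectively. So $L+Lr+L\le K$ is a density bound, with the same $\nu$ for all $z$. The restarts give $\ell_1$-distance at most $2(1-\kappa)^{3L^2}<1/4$ from stationarity after $3L^2\le\tau$ steps.

### E.2. The Average Cost

Fix a policy and a level $\ell$, and drop the index $\ell$. Let $x_i$ and $y_{je}$ be the mean actions at the $X$- and $Y$-states. Put $g=Hx/b$, and write $\operatorname{avg}$ for the average over the $2k$ pairs $(j,e)$. Then $|g_j|\le1$ and $\operatorname{avg}(g_j^2)\le\eta^2$.

Start from a uniform $X$-state of this level, and condition on no restart. The chain reaches $Y(\ell,j,e)$ with probability $(1+e\sigma g_j)/(4k)$. The mean $D_\ell$ of the sign $\zeta$ therefore satisfies

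$$2D_\ell=\sigma^2\Big(\frac\eta3-B\Big)-\sigma\operatorname{avg}(y)+\eta\operatorname{avg}(yw)+\eta\sigma\operatorname{avg}(egyw),\qquad B=\operatorname{avg}(egy). \tag{9}$$

Now observe the level only at visits to $X$-states. With probability $\gamma=(1-\kappa)^2$ it takes a step $\zeta$ of mean $D_\ell$, and otherwise it becomes uniform. Let $m$ be the stationary law of this chain.

The $X$-states have total stationary mass $1/(2-\kappa)$ and are uniform within each level. Since $m_\ell\ge(1-\gamma)/L\ge L^{-3}$ and $|\sigma g_j|\le1/2$, every state has positive stationary mass and $M\le3L^3$. Together with the restarts, this gives irreducibility and aperiodicity. If $\tau=12$, then $L=2$ and $M\le24$. Item 1 of the theorem follows.

Let $\psi_\ell=\sin((\ell-\frac12)\vartheta)\in(0,1]$. The formula for $\phi$ gives $\phi_0=\phi_1$, $\phi_{L+1}=\phi_L$ and $\sum_\ell\phi_\ell=0$. A step from level $\ell$ leads to an expected value of $\phi$ equal to $\phi_\ell\cos\vartheta+D_\ell\psi_\ell\sin\vartheta$. Stationarity of $m$ then gives

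$$\langle m,\phi\rangle=\gamma\cos\vartheta\,\langle m,\phi\rangle+\gamma\sin\vartheta\sum_\ell m_\ell D_\ell\psi_\ell.$$

With $J_0=1/(2(2-\kappa))$, we have $J=J_0(1+\langle m,\phi\rangle)$, and so

$$J=J_0+\Lambda\sum_\ell m_\ell D_\ell\psi_\ell,\qquad\Lambda=\frac{J_0\,\gamma\sin\vartheta}{1-\gamma\cos\vartheta}\ge\frac L{25}. \tag{10}$$

The last bound uses $J_0\ge1/4$, $\gamma\ge9/16$, $\sin\vartheta\ge2/L$ and $1-\gamma\cos\vartheta\le7/L^2$.

The law $m$ is that of the walk started uniformly and stopped after a geometric number of steps, with mean $\gamma/(1-\gamma)\le L^2/2$. Without drift it would be uniform. If $|D_\ell|\le D$ for all $\ell$, each step has relative entropy at most $D^2$ with respect to a fair step. By the chain rule and Pinsker's inequality, $\|m-\mathbf 1/L\|_1\le LD$. Hence

$$\Big|\sum_\ell m_\ell D_\ell\psi_\ell-\frac1L\sum_\ell D_\ell\psi_\ell\Big|\le LD^2. \tag{11}$$

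### E.3. The Gap

**Lemma E.1.** *Every policy satisfies $\max_{p\in\mathcal P_0}J(\pi,p)\ge J_0+\Lambda\eta/120$.*

*Proof.* We show that nature can make $D_\ell=\eta/72$ at every level. Let $\rho=\operatorname{avg}|y|$.

If $\rho\ge1/36$, take $\sigma=0$ and $w=\operatorname{sign}(y)/(36\rho)$ in (9).

If $\rho<1/36$, the Cauchy–Schwarz inequality gives $|B|\le\eta\sqrt\rho\le\eta/6$. Take $w=0$ and $\sigma=\pm1/2$ with $\sigma\operatorname{avg}(y)\le0$. This gives $D_\ell\ge\eta/48$, while $\sigma=0$ gives $D_\ell=0$. Some intermediate $\sigma$ gives $\eta/72$.

Finally, $\frac1L\sum_\ell\psi_\ell=1/(L\sin(\vartheta/2))\ge0.63$. By (11), the sum in (10) is at least $(\eta/72)(0.63-L\eta)\ge\eta/120$. ∎

**Lemma E.2.** *For each $\mathcal P_z$ in the family, some policy satisfies $\max_{p\in\mathcal P_z}J(\pi,p)\le J_0+\Lambda\eta/300$.*

*Proof.* At level $\ell$, play $x=\operatorname{sign}(Hz_\ell)$ and $y_{je}=ez_{\ell j}$. Then

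$$\operatorname{avg}(y)=0,\qquad\operatorname{avg}(yw)=t_\ell,\qquad B=\frac{\|Hz_\ell\|_1}{kb}\in[\eta/3,\eta].$$

The last term of (9) is at most $\eta^2/2$ in absolute value. Therefore $|D_\ell|\le\eta$ and $D_\ell\le\eta|t_\ell|/2+\eta^2/4$. By (8) and (11), the sum in (10) is at most $\eta(1/500+\eta/4+L\eta)\le\eta/300$. ∎

The two bounds differ by $\Lambda\eta/200\ge L\eta/5000>\epsilon$.

### E.4. Hiding the Optimal Policy

At least half of all sign vectors belong to $\mathcal Z$. Indeed, for uniform $z'$ we have $\|Hz'\|_2^2=kb$ and $\mathbb E\|Hz'\|_4^4\le3kb^2$. So $\|Hz'\|_4^4\le6kb^2$ with probability at least $1/2$. In that case Hölder's inequality gives

$$\|Hz'\|_1\ge\frac{\|Hz'\|_2^3}{\|Hz'\|_4^2}\ge k\sqrt{b/6}\ge\frac{k\sqrt b}3.$$

Draw $z$ uniformly from $\mathcal Z^L$, and fix any $w$. If (8) fails, then $\sum_\ell\pm t_\ell>L/250$ for one of $2^L$ sign patterns. For uniform $z\in\{\pm1\}^{L\times k}$, Hoeffding's inequality bounds the probability of each such event by $\exp(-kL/125000)$. Conditioning on $\mathcal Z^L$ costs a factor of at most $2^L$. Since $k\ge\eta^{-2}\ge4\cdot10^6$,

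$$\Pr_z[\,w\text{ violates (8)}\,]\le4^L\exp(-kL/125000)\le\exp(-kL/250000). \tag{12}$$

Fix an exact oracle $O_0$ for $\mathcal P_0$. Define the oracle for $\mathcal P_z$ to return $O_0(\pi)$ whenever that kernel lies in $\mathcal P_z$, and some worst-case kernel of $\mathcal P_z$ otherwise. This oracle is exact.

Take an algorithm that makes at most $Q$ calls, fix its random bits, and run it against $O_0$. Its queries and its output $\hat\pi$ do not depend on $z$. By (12), with probability at least $1-(Q+1)\exp(-kL/250000)$ over $z$, all $Q$ answers and also $O_0(\hat\pi)$ lie in $\mathcal P_z$.

On that event, the algorithm behaves identically on $\mathcal P_z$, and $\hat\pi$ has the same worst-case cost over $\mathcal P_z$ as over $\mathcal P_0$. By Lemmas E.1 and E.2, $\hat\pi$ is not $\epsilon$-optimal.

Averaging over the random bits, success with probability $2/3$ requires $Q+1\ge\frac23\exp(kL/250000)$. Hence $Q\ge\exp(kL/500000)$. The argument is unchanged if a query asks for a maximizer of any other continuous function on the ambiguity set.

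It remains to estimate $kL$. We have $S=L(3k+2)\le5kL$. Also $rL\ge K/6$ and $L^2\ge\min\{\tau,K^2\}/36$, so

$$kL=\frac{rL}{\eta^2}\ge\frac{rL\cdot L^2}{10^8\epsilon^2}\ge\frac{K\min\{\tau,K^2\}}{216\cdot10^8\,\epsilon^2}.$$

Both bounds in item 2 of Theorem 5.1 follow. ∎
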